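# Competing with the Best Regression Tree in One Pass over a Random-Order Stream

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that one pass over a randomly ordered stream suffices to come within a factor $1+\varepsilon$ of the squared or absolute loss of the best regression tree with $k$ leaves, provided that equal feature vectors carry equal targets. For other data there is an additive term governed by the largest discrepancy between such targets. The algorithm returns a small ensemble of trees and a table of exceptions. For failure probability $\delta$ and constant $\varepsilon$ it stores $\tilde O(k^2/\delta)$ examples, whatever the range of the targets. This is optimal up to logarithmic factors: for $k\ge5$, $\delta\le1/3$ and sufficiently long streams, any finite approximation factor requires $\Omega(k^2/\delta)$ bits. Linear space becomes necessary if the order is adversarial, if the output must itself be a $k$-leaf tree, or if the additive term is dropped.**

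## I. Introduction

A learner that sees each example once would ideally return a model nearly as good as the best regression tree for the whole data set. The natural measure is the ratio of the two losses. It is independent of the scale of the targets, and it stays meaningful when a tree explains the data almost perfectly. It is also demanding, since one discarded example can ruin it. In this paper we determine the memory needed for such a guarantee when the examples arrive in random order.

**Previous work.** Our starting point is the work of Kutzkov, Niepert and Ahmed [1]. They observe that sampling copes badly with skewed targets and with rare but predictive feature combinations, and they estimate the loss of a tree node from min-wise sketches. Their error is additive and scales with the moments of the targets. They give no bound on the loss of the resulting tree. Hoeffding trees [2] assume independent examples and approximate the choices of a greedy learner, which can be far from optimal.

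For a single split, Pham, Ta and Vu [3] obtain relative error in several passes, and Ta and Vu [4] determine the one-pass space for additive error. Like [1], these results allow any order. For many leaves, relative error is known for one feature arriving in sorted order [5], and through coresets when the data fill a grid [6]. General data sets have no small coresets for trees [6]. Frostig et al. [7] match the statistical rate of empirical risk minimization in one pass, for smooth strongly convex problems.

Distributed boosting fits a classifier in logarithmically many rounds, exactly on noiseless data [8] and within a constant factor plus an additive term on noisy data [9]. Filmus, Mehalel and Moran [10] attain the optimal error by memorizing hard examples, with communication proportional to that error. Kane et al. [11] show that few rounds force large communication when the data are split adversarially. We know of no earlier one-pass, small-space algorithm with relative error against the best $k$-leaf tree on unsorted data.

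**Our contribution.** Let OPT be the total loss of the best $k$-leaf tree with threshold or equality tests.

- For random order, we give a one-pass algorithm that stores $\tilde O(k^2/\delta)$ examples. With probability $1-\delta$ its ensemble and table have total loss at most $(1+\varepsilon)\mathrm{OPT}+\tilde O(k^2/\delta^2)\kappa^q$ (Theorem 2). Here $q\in\{1,2\}$ is the exponent of the loss, and $\kappa$ is the largest difference between targets with the same feature vector. For distinct feature vectors, $\kappa=0$.
- The algorithm optimizes only by calling a batch learner on samples of size $\tilde O(k)$. An $\alpha$-approximate learner gives the factor $(1+\varepsilon)\alpha$. The reduction also applies to classes other than trees.
- For $k\ge5$, $\delta\le1/3$ and streams of length up to a constant times $(k/\delta)^3$, we prove that $\Omega(k^2/\delta)$ bits are necessary in random order, even when $\mathrm{OPT}=0$ and the output is unrestricted (Theorem 3). Confidence therefore cannot be amplified at the usual logarithmic cost.
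- Allowing adversarial order, requiring a $k$-leaf output, or removing the term in $\kappa$ each forces linear space (Theorem 4).

**Organization of the paper.** Sections II and III give definitions and intuition, and Section IV describes the algorithm. We analyze one forest in Section V and the complete model in Section VI. The lower bounds are in Sections VII and VIII. Section IX lists open questions.

## II. Preliminaries

**Problem definition.** A data set $D$ consists of $n$ examples $e=(x,y)$, each with a feature vector $x$ and a real target $y$. Repeated examples count as different elements. The stream is a uniformly random permutation of $D$. By conditioning on $D$, this covers independent, identically distributed examples. The algorithm knows only an upper bound $\bar n\ge\max(n,2)$ on the length.

Fix $q=2$ for squared error or $q=1$ for absolute deviation, and let
$$\ell(f,e)=|f(x)-y|^q,\qquad L(f)=\sum_{e\in D}\ell(f,e).$$
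We compete with a class $H$ that contains a minimizer $h^*$ of $L$, and write $\mathrm{OPT}=L(h^*)$. Let
$$\kappa=\max\{|y-y'| : (x,y),(x,y')\in D\}.$$

An *$\alpha$-approximate batch learner* receives a weighted subset of $D$. It returns an $h\in H$ whose weighted loss is at most $\alpha$ times that of any member of $H$. For trees, exhaustive search gives $\alpha=1$ with little working memory.

**Example.** Suppose all flights are on time, except for $\sqrt n$ flights on one route that are an hour late. A small tree has loss zero, so any relative guarantee demands a perfect fit. A uniform sample of size $o(\sqrt n)$ is unlikely to contain a late flight. Now add one punctual flight on that route, distinguished by its carrier. It may be discarded before anything suggests that the route is special, yet the model must predict it correctly.

**Notation.** We assume $0<\varepsilon,\delta<1$. The symbol $\tilde O$ hides factors polynomial in $1/\varepsilon$, $\log\bar n$, $\log(1/\delta)$ and the logarithm of the number $d$ of features. For a function $w$ on examples, $w(A)=\sum_{e\in A}w(e)$.

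A *level set* of $w:D\to[0,1]$ is a set
$$\{e\in D:\ell(h,e)>v\,w(e)\},\qquad h\in H,\ v\ge0.$$
The algorithm is given a number $V\ge1$ such that every $w$ has at most $2^V$ level sets.

**Regression trees.** Trees are binary, with a test at each internal node and a real value at each leaf.

*Lemma 1:* Let $H$ consist of trees with at most $k$ leaves, whose tests define at most $\nu$ subsets of $D$. Then one may take $V=2k\log_2(\nu+1)+(k+1)\log_2(2\bar n+1)$.

*Proof:* Listing nodes in preorder shows that the trees route the examples in at most $(\nu+1)^{2k}$ ways. Fix a routing. Membership of $e$ in a level set is determined by two strict affine inequalities in the $k$ leaf values and $v^{1/q}$. A system of $2n$ such inequalities in $\mathbb R^{k+1}$ has at most $\sum_{i\le k+1}\binom{2n}{i}\le(2n+1)^{k+1}$ truth patterns. □

For threshold and equality tests this gives $V=O(k\log(d\bar n))$. Arbitrary subset tests on a categorical feature with $z$ values, as in [1], add $2^z$ to $\nu$.

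## III. Overview

**Motivation.** A model trained at time $t$ can be expected to fail on a fraction of about $V/t$ of the data. Failures that arrive later can be recognized and stored. Those that arrived earlier are lost, and each may cost more than OPT. Training for longer does not help, since about $V$ failures always lie in the past.

**Main ideas.** We first learn a forest that has nearly optimal loss outside a small, recognizable exceptional set. As in Clarkson's algorithm [12] and boosting by filtering [13], poorly fitted examples are sampled more often. We divide their losses by their sampling probabilities, as in importance-sampled gradient boosting [14]. Every tree thus aims at the original objective, while few examples are missed by many trees. Where median boosting [15] takes a median, we take a trimmed mean, which loses only a factor $1+O(\varepsilon)$.

The main new step repairs the errors on discarded examples. We train a forest whenever the stream length doubles, and store its exceptions during the following doubling periods. A discarded example is then fitted by the forests trained shortly *before* its arrival. By random order, it is also fitted by all forests trained sufficiently long *after* its arrival. Between them lies a gap of about $\log_2(V/\delta)$ unreliable forests.

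We do not know when a query point arrived. However, the last run of agreeing forests that is longer than the gap must contain a reliable forest. This gives a short interval containing the target, and we clip the prediction of the last forest to it. Each forest is checked on a prefix about $V/\delta$ times longer than its training period, which produces about $V^2/\delta$ exceptions.

**Applications.** Theorems 1 and 2 have the following consequences.

- For trees of fixed depth with threshold or equality tests, exact batch learning takes polynomial time, by recursion over the root test. The whole algorithm then runs in polynomial time with $\alpha=1$.
- For $d$ numerical features and threshold tests, the model is constant on the cells of the grid formed by its $\tilde O(k)$ thresholds, except at table entries. It is therefore a single tree with $\tilde O(k)^d+\tilde O(dk^2/\delta)$ leaves.
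- For binary targets and a binary class of VC dimension $v\ge1$, Sauer's lemma gives $V=O(v\log\bar n)$. If some member fits the data, one random-order pass storing $\tilde O(v^2/\delta)$ examples finds, with probability $1-\delta$, a model consistent with *every* example. Linearly separable data are a special case.

## IV. Proposed Solution

We use the parameters
$$b=\lceil\log_2\bar n\rceil,\qquad \gamma=\frac1{\lceil40/\varepsilon\rceil},\qquad T=\frac b\gamma,\qquad \eta=\frac{\delta}{5b},$$
$$K=\Big\lceil\frac2\gamma\ln\frac{2T}\eta\Big\rceil,\qquad m=\Big\lceil\frac1{\gamma^2}\Big(TV+\ln\frac{4T^2K}\eta\Big)\Big\rceil.$$

### A. A forest learnt from a segment

The procedure in Figure 1 reads a *segment* of the stream, made of $TK$ *chunks* of $N$ examples each. The functions $w_t$ and the sets $A_t$ and $B$ are never stored explicitly. For any given example they can be evaluated from the pairs $(h_t,\theta_t)$.

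> **LEARNFOREST**
>
> **Input:** a rate $\lambda=2^{-j}$ and the next $TKN$ examples, where $N=2m/(\gamma\lambda)$.
>
> Start with $w_1\equiv\lambda$. For $t=1,\dots,T$:
>
> 1. Run $K$ trials, each on a new chunk.
>    - Put each example $e$ into a sample $R$ with probability $w_t(e)$, keeping at most $5m/\gamma$ examples.
>    - Obtain $h$ from the batch learner on $R$ with weights $1/w_t(e)$.
>    - Let $C$ be the sum and $\theta$ the $m$-th largest of the ratios $\ell(h,e)/w_t(e)$, $e\in R$. Set $\theta=0$ if $|R|<m$.
> 2. Let $(h_t,\theta_t,C_t)$ come from the trial with the smallest $C$.
> 3. Call $A_t=\{e:\ell(h_t,e)>\theta_tw_t(e)\}$ the *missed* examples.
> 4. Let $w'(e)=2w_t(e)/(1+\gamma)$ on $A_t$, and $w'(e)=w_t(e)/(1+\gamma)$ elsewhere.
> 5. Set $w_{t+1}(e)=w'(e)$ if $w'(e)\le1$, and $w_{t+1}(e)=0$ otherwise.
>
> **Return** the exceptional set $B=\{e:w_{T+1}(e)=0\}$, the radius $\rho=\max_t\theta_t^{1/q}$, and the forest $F$. The value $F(x)$ is the mean of $h_1(x),\dots,h_T(x)$ after deleting the $3b$ smallest and the $3b$ largest values.

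Fig. 1. Learning one forest.

### B. Combining the forests

Let $n_0=2TKm/\gamma^2$ and $n_j=2^jn_0$. Block $0$ consists of the first $n_0$ positions. Block $j\ge1$ consists of the positions in $(n_{j-1},n_j]$. With $\lambda=2^{-j}$, a segment has length $\gamma n_j$ and fits into block $j$. Put
$$\Lambda=Tn_0,\qquad a=\Big\lceil\log_2\frac{144T}{\gamma^2}\Big\rceil,\qquad g=\Big\lceil\log_2\frac{2\Lambda}\eta\Big\rceil,\qquad u=a+g+1.$$
The algorithm in Figure 2 keeps a table indexed by feature vectors, with capacity $s=6b\Lambda2^u$. Since $\Lambda=\tilde O(V)$, we have $s=\tilde O(V^2/\delta)$.

> **PROCESSSTREAM**
>
> At the start of each block $j\ge1$, launch LEARNFOREST with $\lambda=2^{-j}$ to obtain $(F_j,\rho_j,B_j)$. In parallel, for each example $e=(x,y)$, arriving in block $i$:
>
> 1. *Flag* $e$ if $i\le u$, or if $e\in B_j$ for some $j\in[i-u,i-1]$.
> 2. If $e$ is flagged, $x$ has no entry and the table is not full, create an entry for $x$.
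> 3. If $x$ has an entry, update the smallest and largest target recorded there with $y$.
>
> **PREDICT**$(x)$
>
> Let $J$ be the last complete block, and let $\rho=\max_{1\le j\le J-a}\rho_j$.
>
> 1. If $x$ has an entry, let $I(x)$ be the interval between its two recorded targets.
> 2. Otherwise call $j\in[g+1,J-a]$ *stable* if $F_{j-g}(x),\dots,F_j(x)$ differ pairwise by at most $2\rho$. For the largest stable $j$, let $I(x)=[F_j(x)-3\rho,F_j(x)+3\rho]$. If there is none, let $I(x)=\mathbb R$.
> 3. Return the point $f(x)$ of $I(x)$ closest to $F_J(x)$, or closest to $0$ if $n<n_1$.

Fig. 2. The one-pass algorithm and its model $f$.

## V. Loss of a Single Forest

Throughout this section, LEARNFOREST reads a fixed range of $TKN\le\gamma n$ positions. We need two standard facts.

*Fact 1:* Let $\bar z$ be the mean of $z_1,\dots,z_T$ after deleting the $3b$ smallest and $3b$ largest values. If $P\subseteq\{1,\dots,T\}$ omits at most $3b$ indices, then for every $y$,
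$$|\bar z-y|^q\le\frac1{T-6b}\sum_{t\in P}|z_t-y|^q,\qquad |\bar z-y|\le\max_{t\in P}|z_t-y|.$$

*Proof:* The $3b$ values farthest from $y$ can be chosen as a prefix and a suffix of the sorted order, so they are all deleted. The retained values are thus among the $T-3b$ closest to $y$. Both claims follow by convexity. □

*Fact 2:* Draw a fixed number of elements from a finite set without replacement, and keep each drawn $e$ independently with probability $\phi(e)$. If the number $X$ of kept elements has mean $\mu$, then
$$\Pr[(1-\gamma)\mu>X+\gamma m]\le\exp(-\gamma^2m),\qquad \Pr[X>2\mu+m]\le\exp(-m).$$

*Proof:* By [16, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Apply this to the exponential function and the values $\ln(1+\phi(e)(\exp(z)-1))$. It gives $E[\exp(zX)]\le\exp(\mu(\exp(z)-1))$. Now use Markov's inequality with $z=-\gamma$ and $z=1$. □

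The weights depend on earlier chunks, but we need a guarantee on all of $D$, including those chunks. We therefore take a union bound over all weights that could occur.

Let $\mathcal W_1=\{w_1\}$. Let $\mathcal W_{t+1}$ consist of all results of steps 4 and 5 applied to some $w\in\mathcal W_t$ and some level set of $w$. These families depend only on $D$, and $|\mathcal W_t|\le2^{(t-1)V}$. Give each example an independent uniform $\xi_e\in[0,1)$ and use it for the sampling. For a chunk, let $R_w$ be the set of its examples with $\xi_e<w(e)$.

*Lemma 2:* With probability at least $1-\eta/2$, for every chunk, every $w\in\mathcal W_1\cup\dots\cup\mathcal W_T$ and every level set $A$ of $w$,
$$(1-\gamma)\frac Nn w(A)\le|R_w\cap A|+\gamma m,\qquad |R_w|\le2\frac Nn w(D)+m.$$

*Proof:* Each chunk is a uniform sample without replacement. There are $TK$ chunks and at most $T2^{TV}$ pairs $(w,A)$. By Fact 2, the failure probability is at most $2T^2K2^{TV}\exp(-\gamma^2m)\le\eta/2$. □

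*Lemma 3:* With probability at least $1-\eta/2$, for all $t$,
$$C_t\le\alpha\,\frac{1+\gamma}{1-\gamma}\cdot\frac Nn\,\mathrm{OPT}.$$

*Proof:* Consider one trial, and condition on the earlier chunks of the segment and their coins. This fixes $w_t$. The new chunk is drawn from at least $(1-\gamma)n$ remaining examples, so
$$Y=\sum_{e\in R}\frac{\ell(h^*,e)}{w_t(e)}\quad\text{satisfies}\quad E[Y]\le\frac{N\,\mathrm{OPT}}{(1-\gamma)n}.$$
We have $C\le\alpha Y$. By Markov's inequality, the trial meets the claimed bound with conditional probability at least $\gamma/(1+\gamma)\ge\gamma/2$. If $\mathrm{OPT}=0$ it always does. The probability that all trials of some round fail is at most $T(1-\gamma/2)^K\le\eta/2$. □

*Theorem 1:* If LEARNFOREST reads a fixed range of at most $\gamma n$ positions of a random-order stream, then with probability at least $1-\eta$:

(a) $|B|\le T\lambda n$;

(b) $\sum_{e\in D\setminus B}\ell(F,e)\le(1+13\gamma)\alpha\,\mathrm{OPT}$;

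(c) $|F(x)-y|\le\rho$ for all $(x,y)\in D\setminus B$, and $\rho^q\le4\alpha\,\mathrm{OPT}/(\gamma\lambda n)$.

*Proof:* Assume the events of Lemmas 2 and 3. We show by induction that $w_t(D)\le\lambda n$, which is clear for $t=1$.

Given this bound, every sample of round $t$ has size at most $2\lambda N+m\le5m/\gamma$, so none is truncated. Let $R$ be the sample of the selected trial, and define
$$A(v)=\{e\in D:\ell(h_t,e)>v\,w_t(e)\},\qquad X(v)=|R\cap A(v)|.$$
By the definitions of $\theta_t$ and $C_t$,
$$X(\theta_t)<m,\qquad X(v)\ge m\ \text{ for }0\le v<\theta_t,\qquad\int_0^\infty X(v)\,dv=C_t.\tag{1}$$
Lemma 2 gives $w_t(A_t)\le2mn/N=\gamma\lambda n$. Hence
$$w'(D)=\frac{w_t(D)+w_t(A_t)}{1+\gamma}\le\lambda n,$$
which completes the induction. An example whose weight becomes zero in this round has $w'(e)>1$, so there are at most $\lambda n$ of them. This proves (a).

If $w_t(e)>0$ and $e\notin A_t$, then $\ell(h_t,e)=\int_0^{\theta_t}w_t(e)\mathbf 1[e\in A(v)]\,dv$. For $v<\theta_t$, Lemma 2 and (1) give $w_t(A(v))\le\frac nN\frac{1+\gamma}{1-\gamma}X(v)$. Integrating and using Lemma 3,
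$$\sum_{e\notin B\cup A_t}\ell(h_t,e)\le\frac nN\cdot\frac{1+\gamma}{1-\gamma}\,C_t\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\alpha\,\mathrm{OPT}.\tag{2}$$

Suppose $e\notin B$ is missed $z$ times. Its final weight is $\lambda2^z(1+\gamma)^{-T}\le1$. Since $1/\lambda\le N\le\bar n$, we get $z\le b+\gamma T/\ln2\le3b$. Apply Fact 1 to the rounds in which $e$ is not missed, and sum over $e$. By (2),
$$\sum_{e\notin B}\ell(F,e)\le\frac1{1-6\gamma}\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\alpha\,\mathrm{OPT}\le(1+13\gamma)\alpha\,\mathrm{OPT},$$
where we used $\gamma\le1/40$. This is (b).

In a round where $e$ is not missed, $\ell(h_t,e)\le\theta_tw_t(e)\le\rho^q$. Fact 1 gives the first part of (c). By (1) and Lemma 3, $\theta_t\le C_t/m\le2\alpha N\,\mathrm{OPT}/(mn)$, which is the second part. □

## VI. Loss on the Entire Stream

Assume for now that $n>n_u$, so that $u\le J<b$. Call forest $j\le J$ *successful* if it satisfies Theorem 1. Let $B'_j=B_j$ in that case, and $B'_j=\emptyset$ otherwise. Then $|B'_j|\le\Lambda n/n_j$.

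Given $D$, the set $B'_j$ is determined by the segment of block $j$ and its coins. Conditioned on these, the remaining examples, at least $n/2$ of them, fill the other positions in uniformly random order. Thus for every position $p$ outside that segment,
$$\Pr[\text{position }p\text{ holds an example of }B'_j]\le2\Lambda/n_j.\tag{3}$$

*Lemma 4:* With probability at least $1-3\delta/5$:

(i) all forests $1,\dots,J$ are successful;

(ii) for every $j\le J$, no example of $B_j$ arrives in blocks $0,\dots,j-g$;

(iii) at most $s$ examples are flagged.

*Proof:* Fix $j$. Forest $j$ fails with probability at most $\eta$. By (3), an example of $B'_j$ arrives in blocks $0,\dots,j-g$ with probability at most $2\Lambda2^{-g}\le\eta$.

Conditioned on the segment and its coins, the number of examples of $B'_j$ in blocks $j+1,\dots,j+u$ has mean at most $2\Lambda2^u$. By Fact 2, it exceeds $4\Lambda2^u+m$ with probability at most $\exp(-m)\le\eta$.

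A union bound over $j$ costs $3b\eta=3\delta/5$. Outside these events, the number of flagged examples is at most $n_u+b(4\Lambda2^u+m)\le s$. □

The next lemma recovers the targets of the discarded examples.

*Lemma 5:* On the event of Lemma 4, let $(x,y)\in D$ be such that $x$ has no table entry. Then $I(x)$ has length $6\rho$ and contains $y$.

*Proof:* By (iii) the example was not flagged, so it arrived in a block $i$ with $u<i\le J+1$. Call an index $j\in[i-u,J-a]$ *reliable* if the example is not in $B_j$. For reliable $j$, Theorem 1(c) gives $|F_j(x)-y|\le\rho$.

Indices $j\le i-1$ in this range are reliable because the example was not flagged. Indices $j\ge i+g$ are reliable by (ii). Hence at most $g$ indices in the range are unreliable.

Let $i'=\min(i-1,J-a)$. Since $J\ge i-1$, we have $i'-g\ge i-1-a-g=i-u\ge1$. All of $i'-g,\dots,i'$ are reliable, so $i'$ is stable.

The largest stable index $j$ therefore satisfies $j\ge i'$. The $g+1$ indices $j-g,\dots,j$ lie in $[i-u,J-a]$, so one of them is reliable. By stability, $|F_j(x)-y|\le3\rho$. □

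Call $(x,y)\in D$ *uncovered* if $x$ has a table entry but $y\notin I(x)$. This is possible only if $\kappa>0$.

*Lemma 6:* There is an event of probability at least $1-2\delta/5$ on which, whenever the event of Lemma 4 also holds, at most $O(s\delta^{-1}\log(\bar n/\delta))$ examples are uncovered.

*Proof:* Let $\Gamma=\ln(10n^2/\delta)$ and $c_p=\lceil\Gamma n/(n-p+1)\rceil$. For each feature vector, sort its examples by target, breaking ties in a fixed way. If there are at least $c_p$ of them, the $c_p$ largest all arrive before position $p$ with probability at most
$$\Big(\frac{p-1}n\Big)^{c_p}\le\exp(-\Gamma).$$
The same holds for the $c_p$ smallest. With probability at least $1-\delta/5$, neither happens for any feature vector and any $p$. An entry created at position $p$ then has at most $2\Gamma n/(n-p+1)$ uncovered examples. An entry created in blocks $0,\dots,u$ has none.

Let $P$ be the set of positions that lie in a block $i>u$ and hold an example of $B'_{i-u}\cup\dots\cup B'_{i-1}$. On the event of Lemma 4, all other entries are created at positions in $P$. By (3), $\Pr[p\in P]\le4\Lambda/n_{i-u}\le4\Lambda2^u/p$. Hence
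$$E\sum_{p\in P}\frac n{n-p+1}\le4\Lambda2^u\sum_{p=1}^n\frac n{p(n-p+1)}\le8\Lambda2^u(1+\ln n)=O(s).$$
By Markov's inequality, the sum is $O(s/\delta)$ with probability at least $1-\delta/5$. □

*Theorem 2:* Let $D$ arrive in random order, and let the batch learner be $\alpha$-approximate. With probability at least $1-\delta$, the model $f$ of Figure 2 satisfies
$$L(f)\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}+\tilde O(V^2/\delta^2)\,\kappa^q.$$
The algorithm makes one pass and stores $\tilde O(V^2/\delta)$ examples and $\tilde O(1)$ members of $H$. It calls the batch learner $\tilde O(1)$ times, on samples of size $\tilde O(V)$. Apart from these calls, it spends $\tilde O(1)$ evaluations of members of $H$ and one table access per example. For $k$-leaf trees with threshold or equality tests, $V=\tilde O(k)$.

*Proof:* The resource bounds follow from the capacity $s$, the sample size $5m/\gamma$, and the at most $bT$ rounds of $K$ trials.

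If $x$ has a table entry, then $I(x)$ lies within the range of the targets of $x$. Each example with this feature vector therefore has loss at most $\kappa^q$. When $n\le n_u$, every feature vector has an entry, and $L(f)\le s\kappa^q$.

Now let $n>n_u$, and assume the events of Lemmas 4 and 6. By Lemma 5, every example that is not uncovered has $y\in I(x)$. Projection onto $I(x)$ cannot move a prediction away from such a target. We divide the examples into three groups.

- Uncovered examples contribute at most $\tilde O(s/\delta)\kappa^q$, by Lemma 6.
- The other examples outside $B_J$ satisfy $\ell(f,e)\le\ell(F_J,e)$. They contribute at most $(1+13\gamma)\alpha\,\mathrm{OPT}$, by Theorem 1(b).
- Each remaining example lies in $B_J$ and has loss at most $(6\rho)^q+\kappa^q$.

For the last group, Theorem 1 gives $|B_J|\le T2^{-J}n\le2\Lambda$ and
$$|B_J|(6\rho)^q\le T2^{-J}n\cdot36\cdot\frac{4\alpha2^{J-a}\,\mathrm{OPT}}{\gamma n}\le\gamma\alpha\,\mathrm{OPT}.$$
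Adding the contributions and using $14\gamma\le\varepsilon$ proves the theorem. □

## VII. Optimality of the Space Bound

Our lower bounds use one integer feature with $O(\log\bar n)$ bits, threshold tests and binary targets. We call examples *zeros* and *ones* according to their targets. On such data every number stored by our algorithm needs $\tilde O(1)$ bits, so Theorem 2 uses $\tilde O(k^2/\delta)$ bits.

An algorithm now has $S$ bits of memory and unlimited computation. Its random bits, the stream length and the current position are available for free. Its output is any function determined by its final memory, the length and the random bits. When $\mathrm{OPT}=0$, any finite approximation factor requires this function to fit every example.

We write TV for total variation distance.

*Fact 3:* Let $Z_1,\dots,Z_M$ be independent, and let $\sigma$ take at most $2^S$ values. Then
$$\sum_rE\big[\mathrm{TV}(P_{\sigma\mid Z_r},P_\sigma)^2\big]\le S/2.$$

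This follows from Pinsker's inequality, since by independence the mutual informations of $\sigma$ with the $Z_r$ sum to at most the entropy of $\sigma$.

The idea is that a short model which fits many ones in a range must predict one on most of that range. It then errs on a zero that arrived before the range was known to matter. A similar obstruction underlies the bounds for dynamic Bloomier filters [17] and improper distributed learning [11]. See [18] for earlier lower bounds in random order.

**The hard distribution.** The parameters below are unrelated to those of Section IV. Let $k\ge5$, $\delta\le1/3$ and $\bar n\ge C(k/\delta)^3$, for a large constant $C$. Put
$$c=10^{-3},\qquad G=\Big\lfloor\frac{k-1}4\Big\rfloor,\qquad m=\Big\lfloor\frac{c^2G}{40\delta}\Big\rfloor,\qquad M=\Big\lfloor\frac{\bar n}2\Big\rfloor.$$
Assume $m\ge1$. Take $M$ disjoint *rows*, each consisting of $\lceil100\bar n^2/\delta\rceil$ consecutive integers. Make the following choices independently.

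- Each row receives, with probability $c$, a single zero at a uniform point.
- Each group $i=1,\dots,G$ selects a uniform row $r_i$ and places $m$ ones at uniform points of that row.
- Each example receives a uniform arrival time in $[0,1]$.

The stream is in random order and has at most $M+Gm\le\bar n$ examples. With probability at least $1-\delta/100$ all its points are distinct. In that case it is fitted by the function that equals one on the selected rows, except at their zeros, and equals zero elsewhere. This function is a tree with at most $4G+1\le k$ leaves.

Suppose an algorithm fits every such data set with probability $1-\delta$, using $S\le cGm-10$ bits. Fix its random bits so that its output $f$ fits the random instance with probability at least $1-1.01\delta$. Let $\varphi_i$ be the fraction of row $r_i$ on which $f=1$, and let $\bar\varphi$ be the average of the $\varphi_i$.

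*Lemma 7:* $E[\bar\varphi]\ge0.66$.

*Proof:* Condition on the zeros and the selected rows. This fixes the length and leaves at most $2^S$ possible outputs. A fixed output with $\bar\varphi\le1-c$ fits all ones with probability
$$\prod_i\varphi_i^m\le\bar\varphi^{\,Gm}\le\exp(-cGm).$$
So the probability that some such output fits them is at most $2^{-10}\le c$. Hence $E[\bar\varphi]\ge(1-c)(1-1.01\delta-c)\ge0.66$. □

Call an example *early* if it arrives by time $\tau=c/m$, and *late* otherwise. Let $E_i$ be the event that row $r_i$ has an early zero. It has probability $p=c^2/m$, and $Gp\ge40\delta$. Let $E'_i\subseteq E_i$ be the event that, in addition, $f=1$ at this zero.

*Lemma 8:* $\Pr[E'_i]\ge p\,(E[\varphi_i]-4c)$.

*Proof:* Let $Q$ be the event that all ones of group $i$ are late, and let $O$ be the event that row $r_i$ has no zero. Each has probability at least $1-c$, and $Q$ is independent of $E_i$ and of $O$. We claim that
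$$\Pr[E'_i\mid E_i,Q]\ge E[\varphi_i\mid O,Q]-c.\tag{4}$$
The lemma follows, because $E[\varphi_i\mid O,Q]\ge E[\varphi_i]-2c$ and $\Pr[E_i\cap Q]\ge(1-c)p$.

To prove (4), condition on $Q$ throughout. Let $W$ describe all late zeros and all groups other than $i$, including their times. Given $W$, let $\mathcal R$ be the set of rows without a late zero. For $r\in\mathcal R$, let $Z_r$ be the point and time of the zero of row $r$, or $\bot$ if there is none. These variables are independent. Both $Z_r=\bot$ and $Z_r\ne\bot$ have conditional probability at least $p$.

Let $\sigma$ consist of the stream length and the memory at time $\tau$. Given $W$, it is a function of the $Z_r$ alone. It takes at most $2^{S'}$ values, where $S'=S+\log_2\bar n$. Define
$$\Delta(W,r)=E_z\big[\mathrm{TV}(P_{\sigma\mid W,Z_r=z},\,P_{\sigma\mid W,Z_r=\bot})\big],$$
where $z$ is a uniform early zero of row $r$. By the triangle inequality and convexity, the term of row $r$ in Fact 3 is at least $\frac p2\Delta(W,r)^2$. Thus
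$$\sum_{r\in\mathcal R}\Delta(W,r)^2\le S'/p.$$

The pair $(W,r_i)$ has the same law given $E_i$ as given $O$, namely its law given $r_i\in\mathcal R$. The latter event has probability at least $1/2$. Before this conditioning, $r_i$ is uniform and independent of $W$. Under the common law we therefore have
$$E[\Delta(W,r_i)^2]\le\frac{2S'}{pM}=\frac{2S'm}{c^2M}\le c^2.$$
The last step uses $m\le k/\delta$, $S\le(k/\delta)^2$ and $\bar n\ge C(k/\delta)^3$.

Given $(W,r_i)$, the output is determined by $\sigma$ and by the points and times of group $i$, which are independent of the $Z_r$. Fix $z$, and replace the condition $Z_{r_i}=z$ by $Z_{r_i}=\bot$. The probability that $f=1$ at the point of $z$ changes by at most the corresponding TV distance. Under $Z_{r_i}=\bot$, the average of this probability over $z$ is the conditional expectation of $\varphi_i$. Averaging over $(W,r_i)$ proves (4). □

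*Theorem 3:* There is an absolute constant $C$ with the following property. Let $k\ge5$, $0<\delta\le1/3$ and $\bar n\ge C(k/\delta)^3$. Consider random-order streams of at most $\bar n$ examples with distinct feature values that are fitted exactly by a $k$-leaf tree. A one-pass algorithm that fits each such stream with probability at least $1-\delta$ needs at least $k^2/(C\delta)-C$ bits.

*Proof:* If $m=0$, then $k/\delta=O(1)$ and there is nothing to prove. Otherwise $Gm=\Omega(k^2/\delta)$, so it suffices to refute $S\le cGm-10$.

Let $Y$ and $Y'$ count the events $E_i$ and $E'_i$ that occur. Lemmas 7 and 8 give $E[Y']\ge0.65\,Gp$. Two groups select the same row with probability $1/M$, so
$$E[Y'^2]\le E[Y^2]\le Gp+G^2(p^2+p/M)\le(Gp)^2+2Gp.$$
By the Cauchy–Schwarz inequality,
$$\Pr[Y'>0]\ge\frac{0.42\,Gp}{Gp+2}\ge\frac{16.8\,\delta}{40\delta+2}>1.01\delta.$$
When $Y'>0$, the output errs on a zero. This contradicts the assumed success probability. □

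This cost is specific to a single pass. If $\kappa=0$, a second pass can store the at most $2\Lambda$ examples of $B_J$ and use $F_J$ elsewhere. By Theorem 1, storing $\tilde O(k)$ examples then suffices, with polylogarithmic dependence on $1/\delta$.

## VIII. Necessity of the Assumptions

*Theorem 4:* In the model of Section VII, each of the following tasks needs $\Omega(\bar n)$ bits in one pass with success probability $0.99$:

(a) achieving any finite factor in adversarial order, with distinct feature values, $k=5$ and unrestricted output;

(b) achieving any finite factor in random order, with distinct feature values and $k=7$, by a threshold tree with at most $7$ leaves;

(c) achieving a factor below $2$ with no additive term in random order, with repeated feature values, $k=3$ and unrestricted output.

*Proof:* In each case we use $M=\Theta(\bar n)$ rows and fix the random bits by averaging.

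(a) Take rows of length $100\bar n^2$. First present one uniform zero in every row. Then present $M$ uniform ones in a uniform row $r$. All points are distinct with probability at least $0.99$, so the output fits the data with probability at least $0.98$.

Suppose $S\le M/10$, and let $\varphi$ be the fraction of row $r$ on which $f=1$. As in Lemma 7, an output with $\varphi\le1/2$ fits the ones with probability at most $2^{S-M}$. Hence $E[\varphi]\ge0.48$ for large $M$. Apply Fact 3 to the memory after the zeros. It shows that $f=1$ at the zero of row $r$ with probability at least $0.48-\sqrt{S/(2M)}>0.02$, a contradiction.

For (b) and (c), give every row $r$ an independent uniform bit $\beta_r$, and select a uniform row $r^*$. We first show that a successful output reveals $\beta_{r^*}$.

(b) Each row has positions $0,\dots,8$, with fixed zeros at $0,4,8$ and a *movable* zero at $2+4\beta_r$. Row $r^*$ also has ones at $1,3,5,7$. In feature order, the targets form exactly seven runs. A tree with seven leaves and loss zero must devote one interval to each run. Its value at position $2$ of row $r^*$ is therefore $\beta_{r^*}$.

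(c) Each row has positions $0,1$, with two movable zeros at position $\beta_r$. Row $r^*$ also has a one at position $0$. If $\beta_{r^*}=1$, then $\mathrm{OPT}=0$ and the output must equal one there. If $\beta_{r^*}=0$, then $\mathrm{OPT}\le1$, while predicting one there costs at least $2$.

In both cases assign independent uniform arrival times. With probability at least $1/32$, the movable zeros of $r^*$ arrive before time $1/2$ and all ones arrive after it. Call this event $A$.

Condition on all ones arriving after time $1/2$, on the times of all zeros, and on the bits of those rows that have a movable zero after time $1/2$. The remaining bits are independent and uniform. They determine the memory at time $1/2$, and are independent of $r^*$ and of the rest of the stream.

Given that the ones arrive after time $1/2$, the event $A$ says that $r^*$ is one of the remaining rows, which has probability at least $1/4$. By Fact 3, the expected squared TV distance for row $r^*$, given $A$, is at most $2S/M$. Given $A$, the output thus reveals $\beta_{r^*}$ with probability at most $1/2+\sqrt{2S/M}$. Hence
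$$\frac1{32}\Big(\frac12-\sqrt{2S/M}\Big)\le0.01,$$
and $S=\Omega(M)$. □

Part (a) also bears on the choice between sketching and sampling raised in [1]. If the distribution of a streaming summary does not depend on the order, then a guarantee in random order holds in every order. This applies to uniform samples, linear sketches and min-wise sketches with fully random hashing. All of them need linear space for any finite factor, even in random order.

## IX. Conclusions and Future Directions

For constant $\varepsilon$ and sufficiently long random-order streams without conflicting targets, the memory needed to compete with the best $k$-leaf tree in one pass is $\tilde\Theta(k^2/\delta)$, where $k\ge5$ and $\delta\le1/3$. Our guarantees concern the loss on the stream itself.

The polynomial dependence on $1/\varepsilon$ and $\log\bar n$ is large. We have not optimized it or evaluated the algorithm experimentally. The optimal dependence on $\varepsilon$ is open, as is the space for streams shorter than $(k/\delta)^3$. It would also be useful to know how much gradual drift can be tolerated, since the instance in Theorem 4(a) has just one abrupt change.

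## References

[1] K. Kutzkov, M. Niepert and M. Ahmed, "Scalable regression tree learning in data streams," manuscript.

[2] P. Domingos and G. Hulten, "Mining high-speed data streams," *KDD*, 2000.

[3] H. Pham, H. Ta and H. T. Vu, "Constructing decision trees from data streams," arXiv:2403.19867.

[4] H. Ta and H. T. Vu, "Nearly optimal bounds for computing decision tree splits in data streams," arXiv:2604.20394, 2026.

[5] S. Guha, N. Koudas and K. Shim, "Data-streams and histograms," *STOC*, 2001.

[6] I. Jubran, E. E. Sanches Shayda, I. Newman and D. Feldman, "Coresets for decision trees of signals," *NeurIPS*, 2021.

[7] R. Frostig, R. Ge, S. M. Kakade and A. Sidford, "Competing with the empirical risk minimizer in a single pass," *COLT*, 2015.

[8] M.-F. Balcan, A. Blum, S. Fine and Y. Mansour, "Distributed learning, communication complexity and privacy," *COLT*, 2012.

[9] S.-T. Chen, M.-F. Balcan and D. H. Chau, "Communication efficient distributed agnostic boosting," *AISTATS*, 2016.

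[10] Y. Filmus, I. Mehalel and S. Moran, "A resilient distributed boosting algorithm," *ICML*, 2022.

[11] D. M. Kane, R. Livni, S. Moran and A. Yehudayoff, "On communication complexity of classification problems," *COLT*, 2019.

[12] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[13] Y. Freund, "Boosting a weak learning algorithm by majority," *Inf. Comput.*, vol. 121, 1995.

[14] G. Ke et al., "LightGBM: A highly efficient gradient boosting decision tree," *NeurIPS*, 2017.

[15] B. Kégl, "Robust regression by boosting the median," *COLT*, 2003.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] B. Chazelle, J. Kilian, R. Rubinfeld and A. Tal, "The Bloomier filter: An efficient data structure for static support lookup tables," *SODA*, 2004.

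[18] A. Chakrabarti, G. Cormode and A. McGregor, "Robust lower bounds for communication and stream computation," *STOC*, 2008.
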